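# The Exact Range of the Monotone Link between Diffusion and Shortest-Path Distances on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent analysis of Laplacian positional encodings rests on the claim that, on a random $r$-regular graph, diffusion distance increases with shortest-path distance up to radius $(\frac12-\varepsilon)\log_{r-1}n$. We determine how far this link extends, for the full diffusion distance at every time $t$ and for every truncation to $m\le n^{1-\Omega(1)}$ eigenvectors. Write the effective dimension $\min\{m,n(1+t)^{-3/2}\}$ as $n^{\beta+o(1)}$, with $\beta=0$ when it is below one. Around a random anchor, the link holds up to radius $(\min\{\beta,\frac12\}+o(1))\log_{r-1}n$ and no further. Thus the constant $\frac12$ cannot be improved, and it is attained exactly when $m\ge n^{1/2-o(1)}$ and $t\le n^{1/3+o(1)}$. Over all pairs simultaneously, the link fails at radius $o(\log n)$. The proof uses edge switchings to find the fluctuation scale of the true spectral kernel, with no random-wave assumption.

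## I. Introduction

A Laplacian positional encoding places the vertices of a graph in Euclidean space, where the distance between two vertices is their diffusion distance. To reason about graph distances through such an encoding, one needs to know that vertices farther apart in the graph are also farther apart in the encoding.

Yan, Xie, Liu and Wang [1] make this *monotone link* the first step of their identifiability argument. Their Lemma 5(b) asserts it on random regular graphs, at fixed diffusion time, for all pairs within a logarithmic radius. Their proof takes this radius to be $(\frac12-\varepsilon)\log_{r-1}n$. They then work with an embedding truncated to a few eigenvectors.

That radius comes from a tree approximation, so it could be an artifact of the proof. Longer diffusion might average out the cycles, and truncation might remove their effect. Either change might also destroy the link.

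**Motivation:** *Given the diffusion time and the number of eigenvectors, what is the largest radius within which diffusion distance orders vertices correctly?*

**Outline & Primary Contributions:** Section II discusses earlier work, Section III collects notation and known inputs, and Section IV contains the theorem and its proof. Section V discusses consequences and limitations. Our contributions are the following.

1. We find the monotonicity radius around a random anchor to leading order. For the full distance it has transitions at $t=n^{1/3}$ and $t=n^{2/3}$. At fixed time it has a transition at $m=\sqrt n$.
2. We show that the all-pairs radius is sublogarithmic, and bounded in probability for the full distance at fixed time. This disproves the all-pairs form of [1, Lemma 5(b)].
3. We show that near the spectral edge, kernel entries fluctuate at relative scale $M^{-1/2}$, where $M$ is the effective dimension, apart from a remainder of mean square $n^{-1+o(1)}$.

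## II. Literature Review

### A. Diffusion Distances and Positional Encodings

Diffusion distances were introduced by Coifman and Lafon [2]. On a fixed graph, the short-time heat kernel determines the graph distance [3]. On large random graphs, a spectral distance can be dominated by terms that depend on one endpoint, as happens for commute times [4].

The window $\frac12\log_{r-1}n$ appears in the theory of distance encoding [5] and is adopted in [1]. The later papers [6], [7] study collisions of hybrid distance and spectral codes. The spectral achievability results of [7] on random regular graphs use a Gaussian-wave surrogate or an assumed collision bound.

### B. Spectra of Random Regular Graphs

Bauerschmidt, Huang and Yau [8] and Huang and Yau [9] proved local laws and eigenvector delocalization. Huang, McKenzie and Yau [10] proved optimal eigenvalue rigidity. Gaussian-wave limits were obtained by Backhausz and Szegedy [11] and, with unit variance at the edge, by He, Huang and Yau [12].

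We borrow from [8], [9] the idea of switching an edge with a random edge and then averaging over a row of the resolvent. Expressing interior values through boundary values is also central to [12].

### C. Limitations and Gap Analysis

The limit theorem of [12] concerns finitely many eigenvectors in a bounded ball. The entrywise error in [9] is a small power of $1/n$. Our question requires relative accuracy down to $n^{-1/4}$, at up to $\sqrt n$ vertices at once, in spectral windows whose width is a negative power of $n$. Section IV-F obtains this accuracy, using [9] and [10] as inputs.

## III. Preliminaries

### A. Graphs and Notations

Fix $r\ge3$, and put $q=r-1$ and $\mu_*=2\sqrt q$. Let $G\sim\mathcal G_{n,r}$ have adjacency matrix $A$, eigenvalues $r=\mu_0\ge\dots\ge\mu_{n-1}$, and any orthonormal eigenbasis $(\phi_j)$ with $\phi_0$ constant. The Laplacian $L=I-A/r$ has eigenvalues $\lambda_j=1-\mu_j/r$. For $t>0$ and $1\le m\le n-1$, define

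$$d_t^{(m)}(u,v)^2=\sum_{j=1}^m e^{-2t\lambda_j}\big(\phi_j(u)-\phi_j(v)\big)^2 .$$

The case $m=n-1$ is the full diffusion distance. We write $\mathrm{SPD}$ for shortest-path distance. Norms $\|\cdot\|_p$ are taken with respect to a probability measure, which is uniform for functions of a vertex.

All walks are non-backtracking. Let $N_j(u,v)$ count the walks of length $j$ from $u$ to $v$, and let $n_j$ be the number of such walks starting at a vertex. Then $N_j=n_jS_j(A)$ for the polynomial given by

$$S_j(\mu_*\cos\vartheta)=q^{-j/2}\Big[\frac2r\cos j\vartheta+\frac{q-1}r\sum_{i=0}^j\cos(j-2i)\vartheta\Big].\tag{1}$$

Put $w_j=S_j(\mu_*)=(1+j(q-1)/r)q^{-j/2}$. Then $|S_j(\mu_*\cos\vartheta)|\le w_je^{j|\operatorname{Im}\vartheta|}$ and $w_{j+1}/w_j\le w_1<1$.

### B. Resolvents of Tree-Like Graphs

Let $Q=Q(z)=(z-A)^{-1}$. For $z\notin[-\mu_*,\mu_*]$, let $\zeta$ be the solution of $z=q\zeta+\zeta^{-1}$ with $|\zeta|<q^{-1/2}$. Then $g=\zeta/(1-\zeta^2)=1/(z-r\zeta)$ is the Stieltjes transform of the Kesten–McKay density $\rho$, which vanishes like a square root at $\pm\mu_*$.

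Let $\Gamma$ be an infinite connected $r$-regular graph with at most one cycle. Its walk counts satisfy $N^\Gamma_j(u,v)\le2$. The standard generating function

$$Q_\Gamma(z)=g\sum_{j\ge0}\zeta^jN_j^\Gamma\tag{2}$$

therefore converges entrywise off $[-\mu_*,\mu_*]$. By Stieltjes inversion, the spectral measure of a pair $(u,v)$ has density $\rho(x)\sum_jN_j^\Gamma(u,v)S_j(x)=O(\rho(x))$.

### C. Known Facts on Random $r$-Regular Graphs

For every small $\delta>0$ there is $b\in(0,\delta/10)$ such that the following hold on a relabelling-invariant event $\Omega$ of probability $1-O(n^{-1+\delta})$.

**(F1) Local law** ([9, Thm. 4.2], recalled in [10, §2.5]). All but $n^\delta$ vertices have a ball of radius $\frac\delta4\log_qn$ that is a tree. For two such vertices, $|z|\le2r$ and $|\operatorname{Im}z|\ge n^{-2/3}$,
$$|Q(x,y)-g\zeta^{\mathrm{SPD}(x,y)}|\le n^{-b}.$$

**(F2) Delocalization** [9]. Every unit eigenvector satisfies $\max_x\phi(x)^2\le(\log n)^{O(1)}/n$.

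**(F3) Rigidity** ([10, Thm. 1.1], in counting form). We have $\max_{j\ge1}|\mu_j|\le\mu_*+n^{-2/3+b/100}$. Every interval $J$ contains $n\int_J\rho+O(n^{b/100})$ eigenvalues.

We write $X\prec Y$ if $X\le n^{C\delta}Y$ for large $n$, with $C$ independent of $\delta$. In each proof, $\delta$ is chosen last and sufficiently small. By (1) and (F3), on $\Omega$, every vector-valued function $X$ on the vertices, with mean $\bar X$, satisfies

$$\|S_j(A)X-\bar X\|_2\prec q^{-j/2}\|X\|_2\qquad(j=O(\log n)).\tag{3}$$

**(F4) Subgraph probabilities** [13]. Uniformly over labelled graphs $H$ with $O(\log n)$ edges and maximum degree at most $r$,
$$\Pr[H\subset G]=(1+o(1))(rn)^{-e(H)}\prod_v\frac{r!}{(r-\deg_Hv)!}.$$

Write $\Pr_H$ for the law of $G$ given $H\subset G$. Consider $k$ internally disjoint paths outside $H$, with prescribed endpoints in $H$ and prescribed lengths of total $\ell=O(\log n)$. By (F4), the expected number of such systems under $\Pr_H$ is at most $(C/n)^kq^\ell$. These counts give the following standard facts.

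- A ball of radius at most $(\frac12-\varepsilon)\log_qn$ around a uniform vertex is a tree with probability $1-n^{-\Omega(1)}$.
- A uniform walk of length at most $(1-\varepsilon)\log_qn$ is w.h.p. a geodesic.
- The number $\mathcal N_\ell$ of $\ell$-cycles has mean $(1+o(1))q^\ell/(2\ell)$. If $H$ has at most one cycle, then under $\Pr_H$ the same holds for $\ell$-cycles disjoint from $H$. The expected number that meet $H$ without lying in it is at most $q^\ell n^{-1+o(1)}$.

Markov's and Chebyshev's inequalities then show that if $\ell\to\infty$ and $\ell\le(\frac12-\varepsilon)\log_qn$, the $\ell$-cycles are w.h.p. disjoint and cover at least $q^\ell/3$ vertices.

## IV. Theoretical Analysis

### A. Main Result

The *anchored radius* $R(o)$ is the largest $R$, at most the eccentricity of $o$, such that
$$\mathrm{SPD}(o,u)<\mathrm{SPD}(o,v)\le R\ \Longrightarrow\ d_t^{(m)}(o,u)<d_t^{(m)}(o,v).$$
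The *all-pairs radius* $R_{\rm all}$ is the largest $R$, at most the diameter, for which this implication holds for any two pairs of vertices. The *effective dimension* is
$$M=\max\big\{1,\ \min\{m,\ n(1+t)^{-3/2}\}\big\}.$$

**Theorem 1.** *Fix $r\ge3$, let $G\sim\mathcal G_{n,r}$, and let $o$ be a uniform vertex. Let $t=t_n$ and $m=m_n$ satisfy $M=n^{\beta+o(1)}$. If $\beta=1$, assume that $m=n-1$.*

*(i) (Anchored radius) In probability,*
$$\frac{R(o)}{\log_{r-1}n}\longrightarrow\min\Big\{\beta,\frac12\Big\}.$$

*(ii) (All-pairs radius) In probability, $R_{\rm all}/\log n\to0$. If $t$ is fixed and $m=n-1$, then $R_{\rm all}$ is bounded in probability.*

| Eigenvectors | Diffusion time | Limit of $R(o)/\log_{r-1}n$ |
|---|---|---|
| all | $t\le n^{1/3}$ | $1/2$ |
| all | $t=n^\gamma$, $\frac13\le\gamma\le\frac23$ | $1-3\gamma/2$ |
| any number | $t\ge n^{2/3}$ | $0$ |
| $m=n^{\beta+o(1)}$, $\beta<1$ | fixed | $\min\{\beta,1/2\}$ |

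### B. Setup and Key Estimates

Put $h(x)=e^{2t(x-\mu_*)/r}$ and
$$K=\frac nM\sum_{j=1}^mh(\mu_j)\phi_j\phi_j^\top,\qquad D(u,v)=K(u,u)+K(v,v)-2K(u,v).$$
Then $D$ is a positive multiple of $(d_t^{(m)})^2$. Let $\bar K=\operatorname{tr}K/n$.

Suppose that $\beta<1$. On $\Omega$, for $\psi=\mathbf 1_u$ or $\psi=\mathbf 1_u-\mathbf 1_v$,

$$|K(u,v)|\prec\bar K,\qquad \psi^\top K\psi\prec\sqrt M\,\|K\psi\|_2+\bar K/n.\tag{4}$$

The first bound follows from (F2). For the second, if $n^\delta M<j\le m$, then (F3) gives $t(\mu_1-\mu_j)\ge cn^{2\delta/3}$, so these terms are negligible. Apply Cauchy–Schwarz and (F2) to the remaining terms.

For $0<\beta<1$, put $\kappa=(M/n)^{2/3}$ and $E_-=\max\{\gamma_m,\ \mu_*-\kappa\log^2n\}$, where $n\int_{\gamma_m}^{\mu_*}\rho=m$. For $\beta=1$, put $\kappa=1$ and $E_-=-\mu_*$. The *tree profile* is
$$p(j)=\frac nM\int_{E_-}^{\mu_*}h(x)S_j(x)\rho(x)\,dx.$$
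When $0<\beta<1$, we have $t\kappa\le1$ and $p(0)\asymp1$. In that case (F3) also gives $\bar K\asymp1$ and $\|K\|_{\rm op}=O(n/M)$ on $\Omega$. When $\beta=1$, $p$ is a multiple of the tree heat kernel $P_{2t}$.

**Lemma 2.** *Let $\beta>0$ and $i\le\log^2n$. Then $p(i)>0$, and $|p(j)|/w_j\le(1+o(1))p(i)/w_i$ for all $j\ge i$. In particular, $p(i+1)\le(1-c)p(i)$ for a constant $c>0$.*

*Proof.* If $\beta<1$, the angle $\vartheta$ in (1) is polynomially small on $[E_-,\mu_*]$. Hence $p(i)=(1+o(1))w_ip(0)$, while $|p(j)|\le w_jp(0)$ for every $j$.

If $\beta=1$, put $u_s(j)=e^{(1-\mu_*/r)s}P_s(j)/w_j$. Since $w$ is a positive radial eigenfunction of the tree with eigenvalue $\mu_*$, the function $u$ solves the backward equation of a continuous-time birth–death chain, with $u_0=\mathbf 1_0$. Thus $u_s(j)$ is the probability that this chain, started at $j$, is at $0$ at time $s$. By the monotone coupling, it is non-increasing in $j$. ∎

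A *pattern* is a labelled graph $H$ with $O(\log n)$ edges and maximum degree at most $r$ that is either a tree or a *lollipop* (a cycle with a path attached). Complete $H$ to an $r$-regular graph $\Gamma$ by attaching infinite trees. Put $K_\Gamma=\sum_jp(j)N_j^\Gamma$, and define $D_\Gamma$ from $K_\Gamma$ as above.

The next two propositions are proved in Section IV-F.

**Proposition 3.** *Let $\beta>\varepsilon>0$ and $\ell\le(\beta-\varepsilon)\log_qn$. Let $u,v$ be vertices of a pattern $H$. For large $n$, the event*
$$|D(u,v)-D_\Gamma(u,v)|>n^{-\varepsilon/4}p(\ell)$$
*has $\Pr_H$-probability at most $q^\ell n^{-1+\varepsilon}$ if $H$ is a tree. It has probability $n^{-\Omega(1)}$ if $H$ is a lollipop with cycle length $\ell$.*

For an oriented edge $e=(x,y)$, put $J(o;e)=K(o,y)-q^{-1/2}K(o,x)$.

**Proposition 4.** *Let $\beta,\varepsilon>0$ with $\beta+\varepsilon<\frac12$, and let $d=\lfloor(\beta+\varepsilon)\log_qn\rfloor$. Let $Z(o)$ be the mean of $J(o;e)^2$ over the last edges $e$ of the walks of length $d+1$ from $o$. For every fixed $c>0$, w.h.p. $Z(o)>n^{-c}/M$.*

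### C. Lower Bound on the Radius

**Lemma 5.** *For $0<\varepsilon<\min\{\beta,\frac12\}$, w.h.p. $R(o)\ge\ell:=\lfloor(\min\{\beta,\frac12\}-\varepsilon)\log_qn\rfloor$.*

*Proof.* For the endpoints of a path of length $j$, we have $D_\Gamma=2p(0)-2p(j)$. By Proposition 3, the expected number of paths from $o$ of length $j\le\ell$ whose endpoint $v$ violates
$$|D(o,v)-2p(0)+2p(j)|\le n^{-\varepsilon/4}p(\ell)$$
is $O(q^{2\ell}n^{-1+\varepsilon})=o(1)$. So w.h.p. this bound holds for every $v$ with $\mathrm{SPD}(o,v)=j\le\ell$. By Lemma 2, $p(j)-p(j+1)\ge cp(\ell)$ for $j<\ell$. Consecutive spheres are therefore strictly ordered. ∎

### D. Upper Bounds on the Radius

The first obstruction is that a vertex on a cycle has an enlarged diagonal entry, which makes it appear too far away.

**Lemma 6.** *Fix $0<a_1<\min\{\beta,\frac12\}$ and $a_1<a_2<1$, and put $d=\lfloor a_2\log_qn\rfloor$. Then w.h.p. $R_{\rm all}\le d$. If also $a_1+a_2>1$, then w.h.p. $R(o)\le d$.*

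*Proof.* Put $\ell=\lfloor a_1\log_qn\rfloor$. Call a walk *stretched* if its endpoints satisfy $D>2p(0)+p(\ell)$. By Proposition 3, a uniform walk of length $d+1$ from $o$ is w.h.p. a geodesic that is not stretched. It therefore suffices to find a stretched walk of length $d$, and for the second claim one ending at $o$.

Condition on a labelled $\ell$-cycle through a vertex $v$, and take a uniform walk of length $d$ from $v$, ending at $u$. By (F4), with probability $1-n^{-\Omega(1)}$ it leaves the cycle within $\ell/4$ steps and never again meets itself or the cycle. The union is then a lollipop $H$, and $G$ has conditional law $\Pr_H$.

In $\Gamma$, the distance from $u$ to $v$ is $d$, and $N^\Gamma_\ell(v,v)=2$. By Lemma 2,
$$D_\Gamma(u,v)\ge2p(0)+2p(\ell)-C\sum_{j\ge d}|p(j)|=2p(0)+(2-o(1))p(\ell).$$
Proposition 3 shows that the walk is stretched with probability $1-n^{-\Omega(1)}$.

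Let $W$ be the set of vertices on $\ell$-cycles. W.h.p. $|W|\ge q^\ell/3$, and by Markov's inequality only $o(q^\ell n_d)$ walks of length $d$ from $W$ are not stretched. This proves the first claim.

If $a_1+a_2>1$, then $q^{-d}$ is polynomially smaller than $|W|/n$. Applying (3) to $\mathbf 1_W$ shows that all but $o(n)$ vertices receive at least $|W|n_d/(2n)$ walks from $W$. Only $o(n)$ vertices can receive that many walks that are not stretched. ∎

The second obstruction is that the gaps between spheres fall below the fluctuations of the kernel.

**Lemma 7.** *Let $\beta<\frac12$, let $\varepsilon>0$ be small, and put $d=\lfloor(\beta+\varepsilon)\log_qn\rfloor$. Then w.h.p. $R(o)\le d+1$.*

*Proof.* Let $\mathcal A$ be the set of vertices $o$ such that $R(o)\ge d+2$ and the ball of radius $d+2$ around $o$ is a tree. It suffices to show that, for each fixed $\alpha>0$, the event $\Omega\cap\{|\mathcal A|\ge\alpha n\}$ has probability $o(1)$. We work on this event.

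*Step 1: Monotonicity makes the spheres flat.* Write $\tilde K(u,v)=K(u,v)/\bar K=\langle\Phi(u),\Phi(v)\rangle$, and put
$$Y(v)=\tilde K(v,v)-1,\qquad U(o,v)=Y(v)-2\tilde K(o,v).$$
By (4), $|\Phi|,|Y|\prec1$. Moreover, $D(o,v)/\bar K=\tilde K(o,o)+1+U(o,v)$.

The mean of $U(o,\cdot)$ over walks of length $j$ from $o$ is
$$\bar U_j(o)=(S_j(A)Y)(o)-2(S_j(A)\tilde K)(o,o).$$
By (1), (F3) and (3), $\|\bar U_j\|_2\prec q^{-j/2}$. For $o\in\mathcal A$ and $\mathrm{SPD}(o,v)\in\{d,d+1\}$, monotonicity places $U(o,v)$ between $\bar U_{d-1}(o)$ and $\bar U_{d+2}(o)$. Hence

$$|U(o,v)|\le B(o):=|\bar U_{d-1}(o)|+|\bar U_{d+2}(o)|,\qquad\|B\|_2\prec q^{-d/2}.\tag{5}$$

*Step 2: The case $\beta>0$.* Take $\varepsilon<\beta$. Fix $v$ and sum (5) over the walks of length $d$ from $v$ into $\mathcal A$. This gives
$$\big|Y(v)\,(S_d(A)\mathbf 1_{\mathcal A})(v)-2\langle\Phi(v),S_d(A)(\mathbf 1_{\mathcal A}\Phi)(v)\rangle\big|\le(S_d(A)B)(v).$$
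Use (3) to replace both averages on the left by their means. We obtain
$$\alpha\|Y\|_2\prec q^{-d/2}+\|\tilde K\mathbf 1_{\mathcal A}\|_2/n\prec q^{-d/2}+M^{-1}\prec q^{-d/2}.$$
Since $2\tilde K(o,v)=Y(v)-U(o,v)$, the mean of $Z$ over $\mathcal A$ is $\prec q^{-d}$. So at least $\alpha n/2$ vertices satisfy $Z(o)\le n^{-\varepsilon/2}/M$. By Proposition 4, this has probability $o(1)$.

*Step 3: The case $\beta=0$.* We can write
$$U(o,v)^2=\big\langle(1,-2\Phi(o))^{\otimes2},(Y(v),\Phi(v))^{\otimes2}\big\rangle.$$
By (3) and (5), the mean of $\mathbf 1_{\mathcal A}(o)U(o,v)^2$ over *independent* uniform $o,v$ is therefore $\prec q^{-d/2}$. At least half of $\mathcal A$ thus satisfies both $\|U(o,\cdot)\|_2\le q^{-d/8}$ and $B(o)\le\frac12$.

By (3), two such vertices $o,o'$ are at distance $d$. For $\psi=\mathbf 1_o-\mathbf 1_{o'}$,
$$\psi^\top\tilde K\psi\ge1-B(o)\ge\tfrac12,\qquad\|\tilde K\psi\|_2=\tfrac12\|U(o,\cdot)-U(o',\cdot)\|_2\le q^{-d/8}.$$
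Since $M=n^{o(1)}$, this contradicts (4). ∎

### E. Proof of Theorem 1

**(i)** Lemma 5 gives the lower bound, which is trivial when $\beta=0$. For $\beta<\frac12$, Lemma 7 gives the upper bound. For $\beta\ge\frac12$, apply Lemma 6 with $a_1=\frac12-\varepsilon$ and $a_2=\frac12+2\varepsilon$.

**(ii)** For $\beta>0$, apply Lemma 6 with $a_2$ arbitrarily small. For $\beta=0$, use part (i).

Now fix $t$ and let $m=n-1$. The kernel $k=e^{-2tL}=\sum_jP_{2t}(j)N_j$ satisfies
$$d_t^{(m)}(u,v)^2=k(u,u)+k(v,v)-2k(u,v).$$
The girth $\ell$ of $G$ is bounded in probability [14]. Choose $d=d(\ell,t)$ such that $\Pr[\mathrm{Poisson}(2t)\ge d]\le P_{2t}(\ell)/2$. If $v$ lies on a shortest cycle and $\mathrm{SPD}(u,v)=d$, then
$$d_t^{(m)}(u,v)^2\ge2P_{2t}(0)+P_{2t}(\ell).$$
The endpoints of a uniform walk of length $d+1$ are w.h.p. at distance $d+1$ and have tree neighborhoods of growing radius. Their squared diffusion distance is at most $2P_{2t}(0)+o(1)$. Hence $R_{\rm all}\le d$. ∎

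### F. Quantitative Spectral Fluctuations (Proofs of Propositions 3 and 4)

#### 1) Two spectral parameters

Put $z_0=\mu_*+i\kappa$, and consider $z$ with
$$|z|\le2r,\qquad|z-\mu_*|\le2\kappa\log^2n,\qquad n^{-2/3}\le\eta:=|\operatorname{Im}z|\le\kappa.$$
Let $\omega=\omega(z)=(\sqrt\kappa/(n\eta))^{1/2}$, so that $n^{-1/2}\le\omega(z_0)\le\omega\le n^{-1/6}$. Put $\Lambda=n^{b/10}$ and $\nu=n^{-b/4}$. On $\Omega$, for all $x,y$,

$$\begin{aligned}|Q(x,y)|&\le\Lambda,&|(Q(z)-Q(z_0))(x,y)|&\le\Lambda\sqrt\kappa,\\ \|Q(x,\cdot)\|_2&\le\Lambda\omega,&|\tfrac1n\operatorname{tr}Q-g|&\le\Lambda\omega.\end{aligned}\tag{6}$$

To see this, expand in eigenvectors and apply (F2). Then use (F3) to replace sums by integrals against $\rho$, noting that $1/(n\eta)\le\min\{\sqrt\kappa,\omega\}$.

The kernel $K$ depends only on the differences $Q(z)-Q(z_0)$, and we need to retain their extra factor $\sqrt\kappa$. We therefore regard each scalar as the pair of its values at $z$ and $z_0$, with the submultiplicative norm
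$$|(a,a_0)|=\max\{|a|,|a_0|\}+\chi|a-a_0|,\qquad\chi\in\{0,\ n^{-b/2}\kappa^{-1/2}\}.$$
Lemmas 8–11 hold for both values of $\chi$. Put $\sigma=(1+\chi)\omega$. Using (6) and $|\zeta(z)-\zeta(z_0)|=O(\sqrt\kappa\log n)$, we have in this norm

$$|\zeta|\le q^{-1/2}+\nu,\quad|g|+|\zeta^{-1}|\le C,\quad|Q(x,y)|\le2\Lambda,\quad\|Q(x,\cdot)\|_2\le2\Lambda\sigma,\tag{7}$$

and (F1) holds with error $O(\Lambda n^{-b/2})$.

For random variables we use the norm
$$\|X\|_*=\inf\big\{\|X_1\|_\infty/\sigma+\sqrt n\,\|X_2\|_2:\ X=X_1+X_2\big\}.$$
It is monotone in $|X|$, depends only on the law of $|X|$, and satisfies $\|X\|_2\le\sigma\|X\|_*$.

Random variables computed in a graph outside $\Omega$ are set to zero. An event is *exceptional* if its probability is $\prec1/n$. By (7), discarding such an event costs $\prec1$ in $\|\cdot\|_*$.

#### 2) One switching

For an oriented edge $e=(x,y)$, put $\xi_e=\mathbf 1_y-\zeta\mathbf 1_x$ and $I(o;e)=(Q\xi_e)(o)$. On the infinite tree, this vanishes when $e$ points away from $o$.

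Let $e=(x_1,x_2)$ and $f=(x_3,x_4)$ be disjoint edges. *Switching* replaces them by $e'=(x_1,x_4)$ and $f'=(x_3,x_2)$. We do nothing if the edges meet or if the result is not simple. Primes denote quantities in the switched graph. This operation is an involution, so it preserves the uniform law of the graph together with its marked edges.

**Lemma 8.** *Suppose that the switching is performed. For a vector $\psi$, put $X=Q\psi$, $X'=Q'\psi$, $X'_{\max}=\max_{1\le i\le4}|X'(x_i)|$, and*
$$\Delta=|I(x_1;f)|+|I(x_2;f)|+|I(x_3;f)|+|I(x_4;f)-\zeta|.$$
*Then, for any oriented edge $e_1$,*
$$|\xi_{e'}^\top X'-\xi_f^\top X|\le2\Delta X'_{\max},\qquad|\xi_{e_1}^\top(X'-X)|\le8\max_i|I(x_i;e_1)|\,X'_{\max}.$$
*If $G'\in\Omega$, then $|X'(y)-X(y)|\le C\Lambda\max_i|X(x_i)|$ for every $y$.*

*Proof.* Put $\mathsf a=\mathbf 1_{x_1}-\mathbf 1_{x_3}$ and $\mathsf b=\mathbf 1_{x_2}-\mathbf 1_{x_4}$. Then $A'-A=-\mathsf a\mathsf b^\top-\mathsf b\mathsf a^\top$, so
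$$X'=X-(\mathsf b^\top X')Q\mathsf a-(\mathsf a^\top X')Q\mathsf b.$$
This gives the second inequality. Since $\xi_{e'}=\xi_f-\zeta\mathsf a$, it also gives
$$\xi_{e'}^\top X'-\xi_f^\top X=-(\mathsf b^\top X')\,\xi_f^\top Q\mathsf a-(\mathsf a^\top X')(\xi_f^\top Q\mathsf b+\zeta),$$
which implies the first. The last claim follows from $X'-X=Q'(A'-A)X$. ∎

Let $e_1=(x_1,x_0)$ and $e=(x_1,x_2)$ be a uniform pair of distinct edges leaving one vertex, and switch $e$ with a uniform edge $f$. Outside an exceptional event, $G,G'\in\Omega$, the vertices $x_0,\dots,x_4$ are covered by (F1), and $\mathrm{SPD}(x_1,x_3)>\frac\delta4\log_qn$. Then $\Delta$ and $I(x_1;e_1),\dots,I(x_4;e_1)$ are $O(\Lambda n^{-b/2})$. For every $\psi$, Lemma 8 gives

$$|\xi_{e'}^\top Q'\psi-\xi_f^\top Q\psi|+|\xi_{e_1}^\top(Q'-Q)\psi|\le\nu\max_{1\le i\le4}|(Q\psi)(x_i)|.\tag{8}$$

#### 3) Entries at independent vertices

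**Lemma 9.** *For independent uniform vertices $o,y$ and a uniform oriented edge $e$, we have $\|I(o;e)\|_*+\|Q(o,y)\|_*\prec1$.*

*Proof.* The equation $(z-A)Q=\mathrm{Id}$ gives

$$\begin{aligned}I(o;(x,y))&=\zeta\sum_{y'\sim y,\ y'\ne x}I(o;(y,y'))+\zeta\mathbf 1_{o=y},\\ Q(o,y)&=g\sum_{y'\sim y}I(o;(y,y'))+g\mathbf 1_{o=y}.\end{aligned}\tag{9}$$

By the second identity, it suffices to treat $I(o;e)$.

Let $F(\tau)=\Pr[|I(o;e)|>\tau]$ and $s=q^{1/(2+\delta)}$. As $s<\sqrt q$, there is $c=c(\delta)>0$ with $|\zeta|(s+qc)\le1$ for large $n$. If $o\ne y$ and $|I(o;(x,y))|>\tau$, then in the first sum in (9) either one term exceeds $s\tau$ or two terms exceed $c\tau$. With $e_1,e$ as in (8),
$$F(\tau)\le qF(s\tau)+q^2\Pr\big[|I(o;e_1)|>c\tau,\ |I(o;e)|>c\tau\big]+1/n.$$

Evaluate the last probability in the switched graph, and apply (8) with $\psi=\mathbf 1_o$. Outside an exceptional event, either some $|Q(o,x_i)|$ exceeds $c\tau/(2\nu)$, or both $|I(o;e_1)|$ and $|I(o;f)|$ exceed $c\tau/2$. We bound the first possibility by the second identity in (9). For the other, we condition on $G,o,e_1$ and apply Chebyshev's inequality over $f$, using (7). The result is
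$$F(\tau)\le qF(s\tau)+CF(c'\tau/\nu)+C_\delta(\Lambda\sigma/\tau)^2F(c\tau/2)+n^{-1+C\delta}.$$

Put $\mathcal S(\tau_0)=\sup_{\tau\ge\tau_0}\tau^{2+2\delta}F(\tau)$. Since $F$ vanishes beyond $4\Lambda$, only $\tau\le4\Lambda$ matter and $\mathcal S\prec1$. Since $qs^{-2-2\delta}<1$ and $\nu\to0$, the first two terms on the right can be absorbed. Thus
$$\mathcal S(\tau_0)\le C_\delta\big[(\Lambda\sigma/\tau_0)^2\,\mathcal S(c\tau_0/2)+n^{-1+C\delta}\big].$$
Start at $\tau_0=n^\delta\Lambda\sigma$ and iterate $\lceil1/\delta\rceil$ times to get $\mathcal S(\tau_0)\prec1/n$. Integrating the tail gives
$$\mathbf E\big[|I|^2\mathbf 1_{|I|>\tau_0}\big]\le C_\delta\,\mathcal S(\tau_0)\,\tau_0^{-2\delta}\prec1/n.$$
Splitting $I$ at the level $\tau_0$ proves the lemma. ∎

#### 4) Entries on an edge and on a pattern

Put $\mathcal E_0(x)=Q(x,x)-g$, and for $x\sim y$ put $\mathcal E_1(x,y)=Q(x,y)-g\zeta$.

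**Lemma 10.** *At a uniform vertex and a uniform edge, $\|\mathcal E_0\|_*+\|\mathcal E_1\|_*\prec1$.*

*Proof.* For the walk $x_0x_1x_2$ in (8), let $T=\xi_e^\top Q\xi_{e_1}$. Then
$$(Q\xi_{e_1})(x_1)=\mathcal E_1(x_0,x_1)-\zeta\mathcal E_0(x_1),\qquad(Q\xi_{e_1})(x_2)=T+\zeta(Q\xi_{e_1})(x_1).$$
Apply (8) with $\psi=\xi_{e_1}$, and use Lemma 9 for the terms involving $f$. Since $T'$ and $T$ have the same law,

$$\|T\|_*\le n^{C\delta}+C\nu\big(\|T\|_*+\|\mathcal E_0\|_*+\|\mathcal E_1\|_*\big).\tag{10}$$

Next, sum $T$ over $x_2$ and then over $x_1$, using $(z-A)Q=\mathrm{Id}$. This gives the exact identities
$$\sum_{x_2}T=(\zeta+\zeta^{-1})\mathcal E_1(x_0,x_1)-\mathcal E_0(x_0)-\mathcal E_0(x_1),$$
$$\sum_{x_1,x_2}T=\big((q\zeta^2+\zeta^{-2}-A)\mathcal E_0\big)(x_0).$$
On functions of mean zero, the last operator has inverse $\frac{\zeta^2}{1-\zeta^4}\sum_j\zeta^{2j}N_j$. This is the generating function (2) with $\zeta^2$ in place of $\zeta$.

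By (1) and (F3), the matrix with entries $N_j(x,y)-n_j/n$ has absolute row and column sums $O(\min\{q^j,\sqrt n\,q^{2j/3}\})$. The inverse therefore has norm $O(\log n)$ on both $\ell^\infty$ and $\ell^2$, and hence for $\|\cdot\|_*$. By (6), the mean of $\mathcal E_0$ is $O(\Lambda\sigma)$. The two identities now give
$$\|\mathcal E_0\|_*+\|\mathcal E_1\|_*\le C\log n\,\|T\|_*+C\Lambda.$$
Combine this with (10), noting that $\nu\log n\to0$. ∎

**Lemma 11.** *Let $u,v$ be vertices of a pattern $H$, and work under $\Pr_H$.*

*(a) If $H$ is a tree, then $\Omega^c$ is exceptional and $\|Q(u,v)-Q_\Gamma(u,v)\|_*\prec1$.*

*(b) If $H$ is a lollipop, then on an extended probability space there is an event $\mathcal F\subset\Omega$, not depending on $z$, of probability at least $1-n^{-\delta/2}$, such that $\|\mathbf 1_{\mathcal F}(Q(u,v)-Q_\Gamma(u,v))\|_2\prec\sigma$.*

*Proof.* Let $\partial H$ be the set of oriented edges that start in $H$ and are not edges of $H$. In $\Gamma$, such an edge $(x_1,x_2)$ satisfies $Q_\Gamma(x_2,v)=\zeta Q_\Gamma(x_1,v)$. Summation by parts over $H$ gives

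$$Q(u,v)-Q_\Gamma(u,v)=\sum_{e=(x_1,x_2)\in\partial H}Q_\Gamma(x_1,v)\,I(u;e).\tag{11}$$

There are $O(\log n)$ terms, and their coefficients are bounded by (2).

Order the boundary edges at each vertex at random. For each boundary edge $e$ separately, switch it with a uniform edge $f$, doing nothing if $x_2$, $x_3$ or $x_4$ lies in $H$. This preserves $\Pr_H$. By (F4), failure to perform the switching is exceptional. If it is performed and both graphs lie in $\Omega$, Lemma 8 gives

$$|I'(u;e')|\le|I(u;f)|+C\Lambda\Delta.\tag{12}$$

The right side involves only $I(u;f)$, $I(x_1;f)$, $I(x_2;f)$, and the values of $\mathcal E_0,\mathcal E_1$ on the uniform edge $f$.

(a) Map $H$ into $G$ by a uniform locally injective homomorphism. The number of such maps does not depend on $G$, each vertex has a uniform image, and by (F4) the map is w.h.p. injective. So under $\Pr_H$, up to relabelling, each of $(G,u)$, $(G,x_1)$ and $(G,x_2)$ has bounded density with respect to a uniformly rooted graph. Lemmas 9 and 10 therefore apply to (12), and (11) gives the claim.

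(b) Let $\ell$ be the cycle length. Up to relabelling, the density of $G$ under $\Pr_H$ is the number of copies of $H$ divided by its mean, which is $O(\ell\mathcal N_\ell q^{-\ell})$. Since $\mathbf E_H\mathcal N_\ell=O(q^\ell)$, the event $\Omega_H=\Omega\cap\{\mathcal N_\ell\le n^\delta q^\ell\}$ has $\Pr_H$-probability $1-O(n^{-\delta})$. On $\Omega_H$ the density is $\prec1$.

Let $\mathcal F$ be the event that all the switchings are performed and that $G$ and all the switched graphs lie in $\Omega_H$. On $\Omega_H$, the right side of (12) has $L^2$ norm $\prec\sigma$, by (7) and Lemma 10. Again (11) gives the claim. ∎

#### 5) Proof of Proposition 3

From here on, $|\cdot|$ is the ordinary absolute value.

*Case $0<\beta<1$.* Let $\mathcal C$ be the positively oriented boundary of $[E_-,\mu_*+\kappa]\times[-\kappa,\kappa]$, with the two segments $|\operatorname{Im}z|<n^{-2/3}$ removed. Define
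$$\mathcal K[X]=\frac nM\cdot\frac1{2\pi i}\int_{\mathcal C}h(z)\big(X(z)-X(z_0)\big)\,dz.$$
We claim that, on $\Omega$,

$$|K(u,v)-\mathcal K[Q(u,v)]|+|K_\Gamma(u,v)-\mathcal K[Q_\Gamma(u,v)]|\prec M^{-2/3}.\tag{13}$$

By (F2) and (F3), replacing the condition $j\le m$ in $K$ by $\mu_j\ge E_-$ costs $\prec1/M$. For $X(z)=1/(z-x)$, the Cauchy integral over the closed rectangle equals $h(x)$ inside and $0$ outside. On the rectangle, $h=O(1)$ and $h'=O(1/\kappa)$. A removed segment with real part $E$ therefore contributes
$$O\Big(\min\Big\{1,\frac{n^{-2/3}}{|x-E|}\Big\}\frac{\kappa\log^2n}{|x-z_0|}\Big).$$
The integral of this bound against either spectral measure is $\prec n^{-2/3}\sqrt\kappa$. Multiplying by $n/M=\kappa^{-3/2}$ proves (13).

A direct integration gives

$$\frac nM\int_{\mathcal C}\omega(z)\,|dz|\prec M^{-1/2},\qquad\frac nM\int_{\mathcal C}\sqrt{\kappa/n}\,|dz|\prec n^{-1/2}.\tag{14}$$

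Suppose that $\|X\|_*\prec1$ with $\chi=n^{-b/2}\kappa^{-1/2}$. Then $X(z)-X(z_0)$ is the sum of a term $\prec\omega$ in $L^\infty$ and a term $\prec\sqrt{\kappa/n}$ in $L^2$. For a tree pattern, Lemma 11, (13) and (14) thus give, on $\Omega$,

$$K(u,v)-K_\Gamma(u,v)=X_1+X_2,\qquad\|X_1\|_\infty\prec M^{-1/2},\quad\|X_2\|_2\prec n^{-1/2}.\tag{15}$$

By Lemma 9, $K(o,y)$ has such a decomposition for independent uniform $o,y$. For a lollipop, Lemma 11 with $\chi=0$ gives $\|\mathbf 1_{\mathcal F}(K-K_\Gamma)(u,v)\|_2\prec M^{-1/2}$.

The threshold in Proposition 3 is at least $cn^{-\varepsilon/4}q^{-\ell/2}\ge n^{\varepsilon/4-o(1)}M^{-1/2}$. Both assertions follow from Chebyshev's inequality, applied to the three entries in $D$.

*Case $\beta=1$.* Here $m=n-1$ and $t\le n^{o(1)}$. Lifting the heat kernel to the covering tree gives
$$K(u,v)=\sum_jp(j)\big(N_j(u,v)-n_j/n\big).$$
For $j\le n^\delta$, integrate $n_jS_j(z)(Q-Q_\Gamma)(u,v)$ around the rectangle at distance $n^{-2\delta}$ from $[-\mu_*,\mu_*]$. On this contour $|n_jS_j|\prec q^{j/2}$. On $\Omega$, the segments with $|\operatorname{Im}z|<n^{-2/3}$ contribute $\prec q^{j/2}n^{-2/3}$. Lemma 11 with $\chi=0$ therefore gives, on $\Omega$ or $\mathcal F$ respectively,
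$$\|N_j(u,v)-n_j/n-N_j^\Gamma(u,v)\|_2\prec q^{j/2}n^{-1/2}.$$
Outside a further event of probability $\prec q^\ell n^{-1+2\varepsilon/3}$, all these errors are at most $n^{-\varepsilon/3}q^{(j-\ell)/2}$, for each of the three entries in $D$. We split the sum over $j$ into three ranges.

- For $j\le\ell$, integrality forces $N_j=N_j^\Gamma$ at these entries, and the constants $n_j/n$ cancel in $D$.
- For $\ell<j\le n^\delta$, Lemma 2 bounds the total contribution by $\prec n^{-\varepsilon/3}p(\ell)$.
- For $j>n^\delta$, the contribution relative to $p(\ell)$ is $O(\Pr[\mathrm{Poisson}(2t)>n^\delta]/P_{2t}(\ell))$. This is smaller than every power of $1/n$, since $P_{2t}(\ell)\ge e^{-2t}(2t/r)^\ell/\ell!$. ∎

#### 6) Proof of Proposition 4

*Step 1: A switching changes essentially one value of $J$.* Take two independent uniform walks of length $d+1$ from $o$, with last edges $e$ and $e_2$, and a uniform edge $f$. Switch $e$ with $f$ if the first walk is a path disjoint from $f$ and the result is simple. This preserves the joint law of the graph, the first walk and $f$.

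Let $\mathcal H$ be the event that $G,G'\in\Omega$, that the ball of radius $d+2$ around $o$ is a tree disjoint from $f$, and that the two walks differ. On $\mathcal H$, the walks of length $d+1$ from $o$ are the same in $G$ and $G'$, except for the first.

Take $\chi=0$. Use (7), Lemma 10, and Lemma 11 for the union of the two walks. On $\mathcal H$, the quantities $\Delta$ and $I(x_i;e_2)$ have $L^2$ norm $\prec\omega$. The values of $Q(o,\cdot)$ at the endpoints of $e,e_2,f$ have $L^2$ norm $\prec q^{-d/2}+\omega$. By Lemma 8, so do those of $Q'(o,\cdot)$.

Lemma 8 and Cauchy–Schwarz now show that, on $\mathcal H$, both $I'(o;e')-I(o;f)$ and $I'(o;e_2)-I(o;e_2)$ have $L^1$ norm $\prec\omega(q^{-d/2}+\omega)$. Replacing $\zeta$ by $q^{-1/2}$ in these expressions costs $\prec\sqrt\kappa\,(q^{-d/2}+\omega)$. Since $\sqrt\kappa\le\omega\sqrt M$, the total is
$$\prec\omega\big(\sqrt M\,q^{-d/2}+n^{-1/6}+\sqrt\kappa\big).$$
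The bracket is polynomially small. By (13) and (14), there is $c_1=c_1(\beta,\varepsilon)>0$ such that $\Pr[\mathcal H^c]\le n^{-c_1}$ and

$$\mathbf E\Big[\mathbf 1_{\mathcal H}\big(|J'(o;e')-J(o;f)|+|J'(o;e_2)-J(o;e_2)|\big)\Big]\le n^{-c_1}M^{-1/2}.\tag{16}$$

*Step 2: If $Z$ is small, then $J$ is small at a uniform edge.* Let $\mathcal B=\{Z(o)\le n^{-c}/M\}$, $c_2=\min\{c,c_1\}/4$ and $\tau=n^{-c_2}M^{-1/2}$. Let $\pi'$ be the fraction of walks of length $d+1$ from $o$ in $G'$ whose last edge has $|J'|>2\tau$.

On $\mathcal B$, a fraction at most $n^{-2c_2}$ of the walks in $G$ have $|J|>\tau$. Together with (16), this gives $\mathbf E[\mathbf 1_{\mathcal B}\pi']=O(n^{-2c_2})$. Hence $\Pr[\mathcal B,\ \pi'>n^{-c_2}]=O(n^{-c_2})$.

Given $G'$ and $o$, the switched first walk is uniform. Therefore $\Pr[\pi'\le n^{-c_2},\ |J'(o;e')|>2\tau]\le n^{-c_2}$. Using (16) once more,

$$\Pr\big[\mathcal B,\ |J(o;f)|>3\tau\big]=O(n^{-c_2}).\tag{17}$$

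*Step 3: At a uniform edge, $J$ is not small.* By (15), w.h.p. $K(o,o)\ge p(0)/2$. The triangle inequality and (4) then give
$$\mathbf E_fJ(o;f)^2\ge(1-q^{-1/2})^2\|K(o,\cdot)\|_2^2\ge n^{-C\delta}/M.$$
By the remark after (15), $J(o;f)=X_1+X_2$, where $|X_1|\prec M^{-1/2}$ and w.h.p. $\mathbf E_f|X_2|^2\prec1/n$. Moreover,
$$\mathbf E_fJ(o;f)^2\le9\tau^2+2\|X_1\|_\infty^2\Pr\nolimits_f[|J(o;f)|>3\tau]+2\mathbf E_f|X_2|^2.$$
For small $\delta$, it follows that w.h.p. $\Pr_f[|J(o;f)|>3\tau]\ge n^{-C\delta}$. The event $\mathcal B$ depends only on $G$ and $o$, so (17) gives $\Pr[\mathcal B]\le O(n^{C\delta-c_2})+o(1)=o(1)$. ∎

## V. Conclusions and Limitations

The window $(\frac12-\varepsilon)\log_{r-1}n$ of [1] is valid around a typical anchor and fails over all pairs. Its constant is optimal at every diffusion time.

### A. Technical Discussions

The two terms in Theorem 1 have separate causes. Near the spectral edge, consecutive spheres at radius $d$ differ in squared diffusion distance by a relative amount of about $q^{-d/2}$. The fluctuations have relative size $M^{-1/2}$ and overtake this gap at $d=\log_qM$. A cycle of length about $d$ causes a distortion as large as the gap, and the ball first meets such a cycle when $q^{2d}\approx n$.

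There are two consequences for the pipeline of [1]. First, constant or logarithmic embedding dimension gives a window of radius $o(\log n)$. Second, throughout Theorem 1 the window of a typical anchor contains at most $n^{1/2+o(1)}$ vertices. A uniform source therefore lies w.h.p. outside the windows of any bounded number of random anchors.

### B. Existing Limitations

The results are asymptotic, and we report no experiments. Theorem 1 does not cover proper truncations with $m=n^{1-o(1)}$ at times $t\le n^{o(1)}$, where the tree profile itself can oscillate. For $\beta=0$, we prove $R(o)=o(\log n)$ without identifying its order.

### C. Future Extensions

It remains to find the second-order term of $R(o)$, and to decide whether $R(o)\sim\log_qM$ when $M$ grows slowly. One can also ask whether some other spectral filter gives a Euclidean encoding that is monotone beyond $\frac12\log_{r-1}n$.
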